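# Regret Minimisation in Dueling Bandits Using Bounded Arm Memory: A Nearly Tight Trade-off at Long Horizons

Claude

*Autonomous unpublished manuscript*

#### Abstract

In stochastic multi-armed bandits, an algorithm that stores a constant number of arms can nearly match one that stores all of them. We show that this fails by a polynomial factor when feedback consists of pairwise comparisons. Consider a $K$-armed dueling bandit with a Condorcet winner, a known horizon $T\ge K$, and a memory of $M$ words. For $M\ge C\log^6T$, with $C$ an absolute constant, we give an algorithm whose regret is at most
$$\sqrt{KT}+\frac{K\sqrt T}{M^{3/4}}$$
up to a factor polylogarithmic in $T$. For $T\ge K^{2\log\log K+4}$, we prove a lower bound that matches up to such a factor. At these horizons, about $K^{2/3}$ words are therefore necessary and sufficient for near-optimal regret. Horizons polynomial in $K$ already bring the exponent of $K$ in the lower bound arbitrarily close to that in the upper bound.

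The lower bound restricts only the number of bits carried between rounds. It allows any arm to be recalled at any time, and it holds even when the preferences form a total order.

## 1 Introduction

Standard bandit algorithms keep statistics for every arm, which becomes expensive when there are many arms. Roy Chaudhuri and Kalyanakrishnan (2020) ask how regret depends on the number $M$ of arms that can be held in memory. Their algorithm, UCB-M, loads the arms in groups and carries one champion from each group to the next. The leading term of its regret bound is $\tilde O(K^{3/2}\sqrt T/M)$. They leave open a lower bound that reflects the memory constraint, and they identify the obstacle: the memory is a random object that the algorithm itself controls.

With numerical rewards, no polynomial trade-off exists. Constant memory already gives nearly optimal regret (Liau et al. 2018; Agarwal, Khanna, and Patil 2022). The reason is that one good champion is a yardstick for every other arm.

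We study the same question when there is no such yardstick. In a *dueling bandit* (Yue et al. 2012), the experimenter selects two arms and sees which one wins a noisy comparison. We make the common assumption that some arm, the Condorcet winner, is not beaten on average by any other (Zoghi et al. 2014; Bengs et al. 2021). With memory linear in $K$, regret $\tilde O(\sqrt{KT})$ is achieved by running two adversarial bandit algorithms against each other (Dudík et al. 2015; Saha and Gaillard 2022). The environment is stationary, each round reveals one bit, and the answer is a single arm. One might therefore expect memory to be irrelevant here too.

We prove otherwise. For $M\ge C\log^6T$ and $T\ge K^{2\log\log K+4}$, the minimax regret is
$$\tilde\Theta\left(\sqrt{KT}+K\sqrt T/M^{3/4}\right).$$
The upper bound (Theorem 4.1) holds for every known horizon $T\ge K$. The lower bound (Theorem 5.1) gives a polynomial separation as soon as $T\ge K^4$.

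Known trade-offs between memory and regret arise for other reasons. In streaming bandits, access to discarded arms is limited (Maiti, Patil, and Khan 2021; Agarwal, Khanna, and Patil 2022; Wang 2023). Huang et al. (2026) limit the number of batches together with the memory. In prediction with expert advice, each round reveals more than can be stored (Srinivas et al. 2022; Peng and Rubinstein 2023).

The closest results on comparisons that we know of are positive. Assadi and Wang (2020) find the best element in very little memory when all comparisons have a uniform margin. Sharma et al. (2026) use logarithmic space for dueling bandits with Lipschitz structure. We are not aware of an earlier memory lower bound for $K$-armed dueling bandits with unrestricted access to the arms.

Our proofs build on three existing ideas. The lower bound cuts time into blocks and takes a union bound over memory states, following Borodin and Cook (1982); see also Klauck, Špalek, and de Wolf (2007). The algorithm prunes sets by random sampling, in the spirit of Clarkson (1995) and Kumar et al. (2015). Its last stage forwards a champion, as UCB-M does. The new ingredients are a hierarchy of hard instances and a matching recursive construction that excludes bad arms without storing them.

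## 2 Problem Definition

An instance is a matrix $G\in[-1,1]^{K\times K}$ with $G(u,v)=-G(v,u)$. On round $t$ the algorithm selects arms $a_t,b_t\in[K]$, possibly equal. It observes an independent outcome in $\{-1,+1\}$ with mean $G(a_t,b_t)$.

We write $\log$ for the base-2 logarithm. The notation $\tilde O,\tilde\Theta$ hides factors polylogarithmic in $T$. Throughout, $T\ge K\ge2$ and $T$ is known.

**Regret Minimisation.** An arm $a^*$ is a *winner* if $G(a^*,v)\ge0$ for all $v$. Given a winner, the *gap* of $v$ is $g(v)=G(a^*,v)$, and the regret is
$$R_T=\mathbb E\sum_{t=1}^T\frac{g(a_t)+g(b_t)}2 .$$
For a set or list $S$ of arms, let $g(S)=\sum_{v\in S}g(v)$. Our upper bound holds with respect to every winner. Our lower bound holds for *totally ordered* instances, in which the arms can be ranked so that $G(u,v)>0$ whenever $u$ precedes $v$. Such an instance has a unique winner.

**Word RAM Model.** As in Roy Chaudhuri and Kalyanakrishnan (2020), a word has $O(\log T)$ bits, enough for an arm index or a counter. An algorithm with $M$ words can thus hold $O(M)$ arms.

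The lower bound applies to a larger class. A *$W$-bit algorithm* has a state $z_t\in\{0,1\}^W$ and a read-only random string $\omega$. The pair $(a_t,b_t)$ is an arbitrary function of $(t,z_t,\omega)$. The next state is an arbitrary function of these and the outcome.

**DR-M.** The problem DR-M is to minimise the worst-case value of $R_T$, over instances that have a winner, using $M$ words.

## 3 Key Intuitions

This section is heuristic, and the proofs do not depend on it.

**Why a Champion Is Not Enough.** Any arm that looks unbeaten could be the winner by a narrow margin, so it has to be played many times. Before playing an arm this often, we would like to know that the winner does not beat it badly. The champion may tie with the arm and tell us nothing.

Now suppose that somewhat more than $M$ unbeaten arms, which we call *judges*, are hidden among the rest. Each beats its own share, about $1/M$, of the arms by a margin $\Delta$. Any judge could be the winner, and we cannot store them all.

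**Where the Exponent Comes From.** Suppose that going through all plausible winners, and playing each $N$ times, costs regret $c\sqrt N$ per arm. This suffices to find an arm with gap $1/\sqrt N$. Optimising $N$ gives total regret $\sqrt{cKT}$.

There are two ways to deal with the judges. Ignoring them costs $N\Delta/M$ per arm. Alternatively, we can load $M$ arms and go through all plausible judges, playing each $M/\Delta^2$ times. This is another task of the same kind, and it costs $Kc/(\Delta\sqrt M)$ per loaded arm. The worst $\Delta$ makes the two costs equal, which gives
$$c\sqrt N=\sqrt{NKc/M^{3/2}},\qquad\text{that is,}\qquad c=K/M^{3/2}.$$
The lower bound approaches this fixed point by giving the judges their own judges, over several levels. The algorithm attains it with nested scans.

## 4 Algorithm for Bounded-Memory Dueling Bandits

By duplicating arms, assume that $K$ is a power of two. This at most doubles $K$. The algorithm has a batch size $m\le K$, also a power of two, and uses the parameters
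$$L=\lceil\log T\rceil+2,\quad H=4L^5+1,\quad \lambda=256H^2L,\quad r=\lceil\log(2L^3)\rceil,\quad d=\log(4K/m),$$
$$\alpha=1024\cdot2^r\lambda L^3,\qquad \Lambda=4L^2\alpha+128\lambda L^2K^2/m^3 .$$
Thus $\Lambda=\tilde O(1+K^2/m^3)$. We make no attempt to optimise the logarithms.

To *estimate $G(u,v)$ at scale $\Delta<1$*, we average $\lfloor\lambda/\Delta^2\rfloor$ fresh duels.

### 4.1 Screens

A large set of arms is represented by a *screen*, which is a short list of tests that its members pass. Each test can be applied at any integer *strictness* $\sigma\in[-H,H]$. For a scale $\Delta$, put
$$\theta^-_\sigma=(1-\sigma/H)\Delta/4\in[0,\Delta/2],\qquad \theta^+_\sigma=(3+\sigma/H)\Delta/4\in[\Delta/2,\Delta].$$
There are three kinds of test.

- An arm $v$ passes $\mathrm{guard}(F,\Delta)$ if $G(f,v)\le\theta^-_\sigma$ for every $f$ in the stored list $F$.
- An arm $u$ passes $\mathrm{audition}(S,\Delta)$ if $G(u,v)>\theta^+_\sigma$ for at least $64L$ entries $v$ of the stored list $S$.
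- An arm $v$ passes $\mathrm{scan}(j,\Delta)$ if $G(u,v)\le\theta^-_\sigma$ for every $u\in Q_j(-\sigma)$.

Here $P(\sigma)$ denotes the set of arms that pass all tests of a screen $P$ at strictness $\sigma$. The screen $Q_j$ is one that was built earlier; see Algorithm 2. For $j\le0$, it has no tests.

To *run* $P$ on a batch of $m$ arms, we apply its tests in order, with fresh estimates in place of $G$. An arm is dropped after the first test that it fails. To *enumerate* $P$, we run it on the $K/m$ consecutive batches of $[K]$ and output the survivors as they are found. A scan enumerates $Q_j$ once for the whole batch, even if no member of the batch remains. It compares each output arm with each remaining member.

Noise makes enumerations differ from one another. To keep them nested, each screen has a counter $\sigma_P$ that rises with use. The operation $\mathrm{Sample}(P,s,k)$ has three steps.

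1. Draw $k$ independent uniform positions in $[s]$.
2. Enumerate $P$ at strictness $\sigma_P$ and record the arms output at those positions, with multiplicity. Positions beyond the end of the output contribute nothing.
3. Increase $\sigma_P$ by 2 and return the recorded list.

Algorithm 1 takes a screen that admits at most $s$ arms. It appends tests until the admitted arms have total gap at most $s2^{-j}$. The auxiliary screen $U$ holds the arms that might still be useful as guards. Since guards are played often, $U$ must itself be cleaned, but only to a coarser level.

**Algorithm 1: $\mathrm{Clean}(P,s,j)$**

```
for i = 1, ..., j:                       // stage i; none if j <= 0
    write Δ_q = q · 2^(-i) / (2L)
    if Δ_m < 1: append scan(i - d, Δ_m) to P
    for each power of two q < m with Δ_q < 1:
        U = a screen with no tests and counter σ_U = σ_P
        for s' = K, K/2, ..., 1:         // one iteration
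            Clean(U, s', i - r)
            F = Sample(U, s', 128qL);  append guard(F, Δ_q) to P
            S = Sample(P, s, 128qL);   append audition(S, Δ_q) to U
        erase U
```

### 4.2 Upper-Bounding Regret

Let
$$\eta=(\sqrt\Lambda K/T)^{1/2},\qquad J=\max\{1,\lceil\log(1/\eta)\rceil\},\qquad \kappa=\lceil\log\sqrt\Lambda\,\rceil .$$
For $j\in[J]$, *stream $j$* supplies independent uniform arms, each marked as accepted or rejected. It produces them $m$ at a time, by running $Q_{j-\kappa}$ at strictness 0.

**Algorithm 2: Duel-M**

```
Q = a screen with no tests and counter -H + 1
Clean(Q, K, J - κ)         // Q_i is Q as it stands after stage i
champion = arm 1
repeat K · 2^J times:      // one step
    choose j in {1, ..., J} with probability 2^(-j), else no j
    if some j was chosen:
        take the next arm u of stream j
        if u is accepted:
            estimate G(u, champion) at scale 2^(-j)
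            if the estimate exceeds 2^(-j-1): champion = u
    duel the champion with itself ⌈T / (K · 2^J)⌉ times
```

The algorithm stops when the horizon is reached.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for $T\ge K\ge2$ and $M\ge C\log^6T$. With a suitable $m$, Duel-M uses at most $M$ words, and on every instance with a winner,*
$$R_T=\tilde O\left(\sqrt{KT}+K\sqrt T/M^{3/4}\right).$$

**Proof Summary.** The full proof is in Appendix A. Noisy enumerations lie between deterministic sets (Lemma A.1). Each iteration halves the bound on the number of candidate guards, and the winner remains a candidate as long as many bad arms survive (Lemma A.2). Hence $Q_j$ admits total gap at most $K2^{-j}$ (Lemma A.3). Building and enumerating $Q_j$ each cost $\tilde O(\Lambda K2^j)$ (Lemmas A.4 and A.5). Finally, the winner replaces the champion at a rate proportional to the champion's gap, and is never replaced itself (Lemma A.6).

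## 5 Lower Bound for Bounded-Memory Dueling Bandits

### 5.1 A Hierarchy of Judges

Fix a depth $D\ge1$, an even integer $B$, a multiple $n$ of $B$ with $2n(D+1)\le K$, and margins $\Delta_0,\dots,\Delta_{D-1}$. Take disjoint sets $V_0,\dots,V_D$ of $2n$ arms each, and draw an instance as follows.

1. Independently for each $j$, partition $V_j$ uniformly at random into a set $C_j$ of $n$ *clean* arms and $B$ groups $V_{j,1},\dots,V_{j,B}$ of $n/B$ *dirty* arms each.
2. For each $j<D$ and $b\in[B]$, independently draw a *judge* $u_{j,b}$ uniformly from $C_{j+1}$.
3. Set $G(u_{j,b},v)=-G(v,u_{j,b})=\Delta_j$ for $v\in V_{j,b}$. Set all other entries to zero.

Every judge is clean, so every judge is a winner. Appendix B removes the ties by a perturbation.

### 5.2 Lower-Bounding Regret

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following holds. Let $K\ge10$, let $D\ge1$ be an integer, and let $T\ge K^{2D+2}$. For every $W$-bit algorithm there is a totally ordered instance on which*
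$$R_T\ge c\left(\sqrt{KT}+\frac{K^{1-2^{-D-1}}\sqrt T}{D^2\,(W+\log T)^{3/4}}\right).$$

**Proof Summary.** The full proof is in Appendix B. An algorithm with low regret must explore many clean arms of level 0 (Lemma B.1). Take $B$ to be a large multiple of $W+\log T$. Then any interval that explores a large multiple of $B$ clean arms of level $j$ must either play dirty arms comparably often, or search much of level $j+1$ for judges (Lemma B.2). Such a search splits into order $n/B$ intervals that face the same choice one level higher. We choose the margins so that giving up at any level is equally expensive (Lemma B.3).

Taking $D=\lceil\log\log K\rceil$ makes $K^{2^{-D-1}}\le\sqrt2$. With $W=O(M\log T)$, the two theorems combine as follows.

**Corollary 5.2.** *For $K\ge10$, $T\ge K^{2\log\log K+4}$ and $M\ge C\log^6T$, the minimax regret of DR-M is*
$$\tilde\Theta\left(\sqrt{KT}+K\sqrt T/M^{3/4}\right).$$

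## 6 Conclusion

The number of stored arms has a polynomial effect on regret in a stationary stochastic bandit problem with free access to the arms, namely the Condorcet dueling bandit. At the horizons of Corollary 5.2, and up to polylogarithmic factors, regret falls from $K\sqrt T$ to $\sqrt{KT}$ as the memory grows to $K^{2/3}$ words.

We do not determine the exact trade-off at shorter horizons, or the best regret with a constant number of words. The logarithmic factors in Duel-M are large, and we make no claim about its practical performance. It would also be interesting to know how much memory is needed when no Condorcet winner exists.

## A Proof of Theorem 4.1

Fix a winner $a^*$. We analyse an *idealised run*. In this run, each estimate at scale $\Delta$ is clipped to lie within $\Delta/(4H)$ of its mean, and the algorithm continues past the horizon until it finishes.

By Hoeffding's inequality, clipping changes a given estimate with probability at most $2e^{-4L}$. At most $T$ estimates finish within the horizon, and all gaps are non-negative. So the true regret exceeds that of the idealised run by at most $2T^2e^{-4L}\le1$. An estimate of $G(u,v)$ at scale $\Delta$ costs regret at most $\lambda(g(u)+g(v))/\Delta^2$.

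**Sizes.** We have $J\le L-1$ and $\log K\le L-1$. A call $\mathrm{Clean}(P,s,j)$ therefore has at most $L^3$ iterations of its own, samples $P$ at most $L^3$ times, and appends at most $L^3$ tests to $P$. Over its lifetime, a screen receives at most $L(L^3+1)\le2L^4$ tests and is sampled at most $2L^4$ times.

At most $L$ screens are under construction at once. Hence every counter stays between $-H+1$ and $-H+1+4L^5=0$.

A test occupies $O(mL)$ words, and the screens $Q_j$ are prefixes of $Q$. Nested scans and the stream buffers occupy $O(mL)$ words. The total memory is $O(mL^6)$ words.

**Lemma A.1.** *The sets $P(\sigma)$ decrease with $\sigma$. In a run at strictness $\sigma$ with $|\sigma|<H$, every batch member in $P(\sigma+1)$ survives, and every survivor belongs to $P(\sigma-1)$. The arm $a^*$ passes every guard and every scan at every strictness.*

*Proof.* One unit of strictness moves each threshold by $\Delta/(4H)$, which is the largest estimation error. This gives the first two claims for guards and auditions.

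For scans, use induction on the depth of nesting. As $\sigma$ grows, $Q_j(-\sigma)$ grows and $\theta^-_\sigma$ falls, so fewer arms pass. The opponents actually enumerated contain $Q_j(-(\sigma-1))$ and are contained in $Q_j(-(\sigma+1))$. Together with the error bound, this gives the second claim.

The last claim holds because $G(u,a^*)\le0\le\theta^-_\sigma$ for all $u$. $\square$

The screen $Q$ contains no auditions, so $a^*\in Q_j(\sigma)$ for all $j$ and $\sigma$.

Define the *hull* of a screen as $\bar P=P(\sigma_P-1)$. Hulls only shrink. If $\hat P$ is the set enumerated during a call to Sample, Lemma A.1 gives
$$\bar P\text{ after the call}\ \subseteq\ \hat P\ \subseteq\ \bar P\text{ before the call}.\tag{1}$$
The hull $\bar Q_j$ is taken at the end of stage $j$, and equals $[K]$ for $j\le0$.

A run that starts at strictness $\sigma\le0$ calls earlier screens $Q_j$ only at strictness $\pm\sigma$. Because counters are inherited, $\sigma$ is at least the counter that each of these screens had on completion. Consequently:

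(∗) Every arm that reaches a test belongs to the hull that the screen had just before the test was appended. Every survivor of $Q_j$ belongs to $\bar Q_j$.

**Lemma A.2.** *Consider an iteration with $\Delta=\Delta_q$. Suppose that $|\bar P|\le s$ and $|\bar U|\le s'$ when $F$ is about to be sampled. Let $\hat P$ be the set enumerated when $S$ is sampled. With conditional probability at least $1-3e^{-16L}$, both of the following hold.*

*(a) At the end of the iteration, $|\bar U|\le s'/2$.*

*(b) If $\hat P$ contains at least $s/q$ arms with gap above $\Delta$, then $a^*$ passes the new audition at every strictness.*

*Proof.* Let $\Gamma(u)=\{v:G(u,v)>\Delta/2\}$. Condition on the set $\hat U$ enumerated for $F$, and reveal the $k=128qL$ positions one at a time. Let $Z$ start as $\bar P$, and remove $\Gamma(f)$ from it whenever an arm $f$ is selected. Call $u\in\hat U$ *heavy* if $|\Gamma(u)\cap Z|\ge s/(8q)$.

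The set of heavy arms only shrinks, and a heavy arm can be selected at most $8q\le k/4$ times. While more than $s'/2$ arms are heavy, each position selects one with probability above $1/2$. So at most $s'/2$ arms are heavy at the end, except with probability $e^{-k/8}\le e^{-16L}$.

Since $\theta^-_\sigma\le\Delta/2$, the new guard ensures $\hat P\subseteq Z$. Condition on $\hat P$. If $u\in\hat U$ is not heavy, the number of entries of $S$ in $\Gamma(u)$ is binomial with mean at most $16L$. It reaches $64L$ with probability at most $(e/4)^{64L}\le e^{-24L}$. Since $\theta^+_\sigma\ge\Delta/2$, all such arms fail the audition, except with probability $Ke^{-24L}\le e^{-16L}$. Together with (1), this proves (a).

Under the hypothesis of (b), the number of entries of $S$ with gap above $\Delta$ is binomial with mean at least $128L$. It is below $64L$ with probability at most $e^{-16L}$. Since $\theta^+_\sigma\le\Delta$, this proves (b). $\square$

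Let $Y(j)$ be the largest total number of iterations in a call to Clean of level at most $j$, including recursive calls. Then $Y(j)=0$ for $j\le0$, and $Y(j)\le L^3(1+Y(j-r))$ otherwise. Since $2^r\ge2L^3$, induction gives $Y(j)\le L^32^j$.

The probability that (a) or (b) ever fails is thus at most $3L^32^Le^{-16L}\le1/T$. We halt the idealised run at the first failure, which adds at most 1 to the bound on the true regret. Below, everything after such a halt counts as zero.

**Lemma A.3.** *Every call $\mathrm{Clean}(P,s,j)$ starts with $|\bar P|\le s$. Its stage $i$ starts with $g(\bar P)\le2s2^{-i}$ and ends with $g(\bar P)\le s2^{-i}$. The call ends with $g(\bar P)\le s2^{-j}$.*

*Proof.* The size bound follows from Lemma A.2(a). Gaps are at most 1, which covers the start of stage 1 and calls with $j\le0$. It remains to consider the end of stage $i$.

Fix $q<m$ with $\Delta_q<1$. After the iteration with $s'=1$, the hull $\bar U$ is empty. By Lemma A.1, $a^*$ must fail some audition of $U$. By Lemma A.2(b), the corresponding set $\hat P$ has fewer than $s/q$ arms with gap above $\Delta_q$. By (1), the same is true of all later hulls of $P$. This bound is trivial if $\Delta_q\ge1$.

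No arm of $\bar P$ has gap above $\Delta_m$. Indeed, either $\Delta_m\ge1$, or $a^*$ excludes every such arm in the scan. Therefore
$$g(\bar P)\le s\Delta_1+\sum_{q<m}\frac sq\,\Delta_{2q}=s\Delta_1(1+2\log m)\le s2^{-i},$$
where the sum is over powers of two. $\square$

**Prices.** When a test is appended to $P$, we assign it a *charge*, using the hull just before it is appended. The *price* $\pi(P)$ is the sum of the charges of its tests. A guard or audition with stored list $X$ has charge
$$\frac\lambda{\Delta^2}\left(|X|\,g(\bar P)+K\,g(X)\right).$$
The test $\mathrm{scan}(j,\Delta)$ has charge
$$\frac Km\,\pi(Q_j)+\frac{\lambda K}{\Delta^2}\left(g(\bar P)+g(\bar Q_j)\right).$$
By (∗), an enumeration of $P$ costs regret at most $\pi(P)$. Each charge bounds a sum of one term per arm, plus, for a scan, the same term for each batch. Hence running $Q_j$ on $m$ uniform arms costs at most $(m/K)\pi(Q_j)$ in conditional expectation.

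**Lemma A.4.** *A guard or audition created in stage $i$ has expected charge at most $\alpha K2^i$. A call $\mathrm{Clean}(P,s,j)$ adds at most $\Lambda K2^j$ to $\pi(P)$ in expectation.*

*Proof.* Put $\gamma=2^{-i}$ and $k=128qL$. When the samples are taken, Lemma A.3 gives $g(\bar P)\le2s\gamma$ and $g(\bar U)\le2^rs'\gamma$. The sampled positions are independent of the enumerations, so
$$\mathbb E\,g(F)\le k2^r\gamma,\qquad \mathbb E\,g(S)\le2k\gamma .$$
Each of the two new tests therefore has expected charge at most
$$\frac{\lambda}{\Delta_q^2}\,kK(2+2^r)\gamma\le\frac{\alpha K}\gamma .$$

We prove the second claim by induction on $j$. It is trivial for $j\le0$. For $i\le j$, the inductive hypothesis gives $\mathbb E\,\pi(Q_{i-d})\le\Lambda K2^{i-d}$. Also $g(\bar Q_{i-d})\le K2^d\gamma$. As $2^d=4K/m$, the scan of stage $i$ has expected charge at most
$$\frac Km\,\Lambda K2^{i-d}+\frac{4L^2\lambda K}{m^2\gamma^2}\,K(2+2^d)\gamma\le\frac K\gamma\left(\frac\Lambda4+\frac{32\lambda L^2K^2}{m^3}\right).$$
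The stage also appends at most $L^2$ guards to $P$. By the definition of $\Lambda$, it adds at most $\Lambda K2^i/2$ in total. Summing over $i\le j$ completes the proof. $\square$

**Lemma A.5.** *The expected regret incurred in building $Q_j$ is at most $6L^7\Lambda K2^j$.*

*Proof.* Let $X(j)$ be the largest expected regret of a call to Clean of level at most $j$, excluding the cost of the tests that its screen had on entry. For $j\le0$ it is zero.

The call enumerates its own screen at most $L^3$ times, which contributes at most $L^3\Lambda K2^j$. By Lemma A.4, each auxiliary screen $U$ has expected final price at most
$$L\left(\Lambda K2^{j-r}+\alpha K2^j\right)\le L\Lambda K2^j .$$
Each of the at most $L^3$ iterations enumerates $U$ at most $L^3+1$ times, counting the enumerations in its recursive call. The rest of that recursive call costs at most $X(j-r)$. Hence
$$X(j)\le L^3X(j-r)+3L^7\Lambda K2^j .$$
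Since $2^r\ge2L^3$, induction gives $X(j)\le6L^7\Lambda K2^j$. The screen $Q$ has no tests on entry, so the lemma follows. $\square$

**Lemma A.6.** *Let $\varepsilon=2^{-J}$. The steps of Algorithm 2 incur expected regret $O(L\lambda\sqrt\Lambda K/\varepsilon+\varepsilon T)$.*

*Proof.* We bound three costs.

*The streams.* Stream $j$ is used $K2^{J-j}\ge m$ times in expectation, so it needs at most $2K2^{J-j}/m$ batches in expectation. The number of batches is independent of their costs. By Lemma A.4, each costs at most $m\Lambda2^{j-\kappa}$ in expectation. The total is at most $2\sqrt\Lambda K/\varepsilon$ per stream.

*The challengers.* Count a rejected arm as having gap zero. By (∗) and Lemma A.3, an arm from stream $j$ has expected gap at most $2^{\kappa-j}$. It plays at most $\lambda4^j$ duels against the champion. The total per stream is at most
$$K2^{J-j}\cdot2^{\kappa-j}\cdot\lambda4^j\le2\lambda\sqrt\Lambda K/\varepsilon .$$

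*The champion.* Condition on the completed screens. Within a batch, the joint law of the verdicts on earlier slots does not depend on the arms in later slots. So, given all previous steps, the next arm of any stream is uniform on $[K]$.

The arm $a^*$ is always accepted. It replaces a champion of gap $g$ at any scale $2^{-j}\le g$, and once it is the champion it is never replaced. If $g\ge\varepsilon$, some $j\in[J]$ satisfies $g/2\le2^{-j}\le g$. The step then makes $a^*$ the champion with probability at least $g/(2K)$.

This happens at most once. Writing $g_t$ for the champion's gap at the start of step $t$, we get
$$\mathbb E\sum_tg_t\mathbf 1\{g_t\ge\varepsilon\}\le2K .$$
There are $K/\varepsilon$ steps, so $\mathbb E\sum_tg_t\le3K$.

A step has at most $\sum_j2^{-j}\lambda4^j\le2\lambda/\varepsilon$ challenge duels in conditional expectation. The champion's share of their cost is thus at most $6\lambda K/\varepsilon$. The self-duels of step $t$ use the champion of step $t+1$, so they cost at most $(3K+1)(\varepsilon T/K+1)$ in total. $\square$

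**Proof of Theorem 4.1.** Let $m\le K$ be the largest power of two for which the memory bound $O(mL^6)$ is at most $M$. Such an $m$ exists if $C$ is large enough, and $m=\Omega(\min\{K,M/L^6\})$.

If $\eta\ge1$, then $R_T\le T\le\eta T$. Otherwise $\eta/2\le\varepsilon\le\eta$. Lemma A.5 with $j=J-\kappa$ and Lemma A.6 then give
$$R_T=O\left(L^7\lambda\sqrt\Lambda K/\varepsilon+\varepsilon T\right)=\tilde O(\eta T).$$
Finally, $\eta T=\Lambda^{1/4}\sqrt{KT}=\tilde O(\sqrt{KT}+K\sqrt T/M^{3/4})$. $\square$

## B Proof of Theorem 5.1

Fix a $W$-bit algorithm, and let $R$ be the supremum of its regret over totally ordered instances.

In every instance below, the relation $G(u,v)>0$ is acyclic. Given any winner, we can extend this relation to a total order with that winner first, and add an arbitrarily small margin to each pair in that order. For a fixed algorithm, horizon and winner, regret is continuous in $G$. So *$R$ also bounds the regret on each of these instances, with respect to each of its winners.*

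For an interval $I$ of rounds, let $n_v(I)$ be the number of rounds of $I$ in which arm $v$ is selected.

**Lemma B.1.** *Let $1\le N\le T/2$, and suppose $R\le T/(16\sqrt{2N})$. If $v$ ties with every arm in an acyclic instance, then $\Pr\{n_v([T])\ge N\}\ge1/2$ on that instance. Consequently, $R\ge\sqrt{KT}/(16\sqrt{10})$ holds for every algorithm when $K\ge10$.*

*Proof.* Put $\varepsilon=1/\sqrt{2N}$ and $E=\{n_v([T])<N\}$. Modify the instance so that $v$ beats every other arm by $\varepsilon$, and write $\Pr_v$ for the resulting law. The modified instance is acyclic, with winner $v$. On $E$, its regret is at least $\varepsilon T/2$. Hence $\Pr_v(E)\le2R/(\varepsilon T)\le1/8$.

Let $\mathcal L$ be the product of $1/(1+\varepsilon y)$ over the first $\lfloor N\rfloor$ duels of $v$ against other arms, or over all of them if there are fewer. Here $y$ is the outcome from the side of $v$. On $E$, this is the likelihood ratio of the original law to $\Pr_v$.

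Under $\Pr_v$, each factor has conditional second moment $1/(1-\varepsilon^2)$. So $\mathbb E_v\mathcal L^2\le(1-\varepsilon^2)^{-N}\le2$. The Cauchy–Schwarz inequality gives $\Pr(E)\le\sqrt{2/8}=1/2$.

For the last claim, take $G=0$ and $N=5T/K$. If the hypothesis on $R$ held, then $\mathbb E\sum_vn_v([T])\ge KN/2>2T$, which is impossible. $\square$

**Parameters.** Set
$$B=2\lceil4W+11\ln T+18\rceil .$$
For now, assume $K\ge32000DB$. Put
$$n=B\left\lfloor\frac K{2(D+1)B}\right\rfloor\ge\frac K{8D},\qquad x=\frac n{4000B}\ge1 .$$
For $0\le j<D$, define
$$y_j=x^{1-2^{j-D}},\quad N_0=\frac T{xy_0\sqrt B},\quad N_{j+1}=\frac{N_j}{y_j^2},\quad p_j=\frac{N_{j+1}}B,\quad\Delta_j=\frac1{\sqrt{32p_j}} .$$
Then $N_0\le T/2$. Since $y_j\le x$, $xB\le K$ and $T\ge K^{2D+2}$, we also have
$$N_D\ge\frac T{x^{2D+2}\sqrt B}\ge B .$$
Thus $p_j\ge1$ and $\lceil p_j\rceil\Delta_j^2\le1/16$.

Draw the instance of Section 5.1 with these parameters. For an interval $I$, define
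$$\mathrm{Prog}_j(I)=\sum_{v\in C_j}\min\{n_v(I),N_j\},\qquad \mathrm{Dirt}_j(I)=\sum_{v\in V_j\setminus C_j}n_v(I).$$
For $j<D$, call a pair $(u,b)\in C_{j+1}\times[B]$ *probed* in $I$ if $u$ duels members of $V_{j,b}$ at least $p_j$ times during $I$. Let $\mathrm{Probe}_j(I)$ be the number of probed pairs. Call $I$ a *$j$-block* if $\mathrm{Prog}_j(I)\ge25BN_j$.

**Lemma B.2.** *With probability at least $11/12$ over the instance and the run, every $j$-block $I$, for every $j<D$, satisfies*
$$\mathrm{Dirt}_j(I)\ge BN_j\qquad\text{or}\qquad\mathrm{Probe}_j(I)\ge Bn/64.\tag{2}$$

*Proof.* Generate the outcome of each round from its own independent uniform random variable. Fix a level $j$, a round $t_0$, and a memory state $z$. Consider the algorithm started in state $z$ at round $t_0$. Let $E$ be the event that, in this run, some interval $[t_0,t]$ is a $j$-block violating (2). We will show that
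$$\Pr(E)\le2e^{-B/11}.\tag{3}$$
From any round onwards, the actual run coincides with the run started from one of the $2^W$ states. So the lemma follows from (3) and a union bound, since $2DT2^We^{-B/11}\le1/12$ by the choice of $B$ and $D\le T$.

**Step 1: delaying the judges.** Call a duel between $u_{j,b}$ and a member of $V_{j,b}$ a *$b$-duel*. Let $\Pr'$ be the law under which, for each $b$, the first $\lceil p_j\rceil$ $b$-duels from round $t_0$ onwards are fair. Everything else is unchanged.

The likelihood ratio of $\Pr$ to $\Pr'$ is a product of at most $B\lceil p_j\rceil$ factors $1\pm\Delta_j$. Under $\Pr'$, each has conditional second moment $1+\Delta_j^2$. The second moment of the product is therefore at most $e^{B/16}$, and
$$\Pr(E)\le\sqrt{e^{B/16}\,{\Pr}'(E)}.\tag{4}$$
Say that $b$ is *found* once $(u_{j,b},b)$ has been probed since round $t_0$. Under $\Pr'$, all $b$-duels are fair up to and including the one at which $b$ is found.

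**Step 2: few judges are found.** Work under $\Pr'$. Condition on $\omega$ and on the whole instance except $u_{j,1},\dots,u_{j,B}$. These judges are independent and uniform on $C_{j+1}$. Reveal the run round by round. Whenever a pair $(u,b)$ becomes probed, also reveal whether $u=u_{j,b}$.

If $b$ has not been found, the revealed history has the same likelihood for every value of $u_{j,b}$ not yet probed with $b$. So $u_{j,b}$ is conditionally uniform on those values.

Call a probe of $(u,b)$ *early* if fewer than $n/2$ pairs with index $b$ were probed before it. An early probe finds its judge with conditional probability at most $2/n$. Among the first $\lfloor Bn/64\rfloor$ probes, the number of successful early probes is thus dominated by a binomial variable of mean at most $B/32$. It reaches $B/4$ with probability at most $(e/8)^{B/4}\le e^{-B/4}$.

Among the same probes, at most $B/32$ indices receive one that is not early. So, except with probability $e^{-B/4}$, at most $B/2$ indices are found while fewer than $Bn/64$ pairs have been probed.

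**Step 3: dirty arms cannot be avoided.** Fix $F\subseteq[B]$ with $|F|=B/2$. Define the *$F$-run* as the run under $\Pr'$, except that all $b$-duels with $b\notin F$ are fair. Using the same uniform variables, the two runs agree as long as every found index lies in $F$.

Let $Y$ be $V_j$ with two kinds of arm removed: the groups $V_{j,b}$ for $b\in F$, and, if $j\ge1$, the judges $u_{j-1,1},\dots,u_{j-1,B}$. Condition on all the randomness except the way in which $Y$ is divided between $C_j$ and the remaining groups. This determines the $F$-run.

All divisions of $Y$ remain equally likely. Indeed, $C_j$ always has size $n$, so the judges drawn from it have the same likelihood under each division. The dirty arms in $Y$ therefore form a uniform subset of size $n/2$, and $|Y|\le3n/2$.

In the $F$-run, let $t_1$ be the first round at which the numbers $w_v=\min\{n_v([t_0,t_1]),N_j\}$ satisfy $\sum_{v\in Y}w_v\ge24BN_j$. At most $B$ clean arms lie outside $Y$. So $[t_0,t]$ can be a $j$-block only if $t_1$ exists and $t\ge t_1$.

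The conditioning determines $t_1$ and the numbers $w_v$. The sum of $w_v/N_j$ over the dirty arms of $Y$ is then a sum of values in $[0,1]$ sampled without replacement, with mean at least $8B$. Its moment generating function is at most that of the corresponding sum with replacement (Hoeffding 1963, Theorem 4). By the Chernoff bound, it is below $B$ with probability at most
$$\exp\left(-\tfrac12\cdot(7/8)^2\cdot8B\right)\le e^{-3B}.$$
Otherwise, every $j$-block $[t_0,t]$ of the $F$-run has $\mathrm{Dirt}_j\ge BN_j$.

Combining Step 2 with a union bound over $F$ gives
$${\Pr}'(E)\le e^{-B/4}+2^Be^{-3B}\le2e^{-B/4}.$$
By (4), $\Pr(E)\le\sqrt2\,e^{-3B/32}$, which proves (3). $\square$

Define
$$\Phi(I)=\sum_{j<D}\Delta_j\,\mathrm{Dirt}_j(I),\qquad\varphi_j=\Delta_jBN_j=B^{3/2}y_j\sqrt{N_j/32}.$$
The function $\Phi$ is non-negative and additive over disjoint intervals. For $j<D-1$ we have $y_j^2=xy_{j+1}$, and hence $\varphi_j=x\varphi_{j+1}$.

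**Lemma B.3.** *On the event of Lemma B.2, for every $j<D$, every interval $I$ with $\mathrm{Prog}_j(I)\ge nN_j/64$ has $\Phi(I)\ge x\varphi_j$.*

*Proof.* Cut $I$ from left to right into shortest possible $j$-blocks and a remainder. One round adds at most $2\le BN_j$ to $\mathrm{Prog}_j$, so each piece has $\mathrm{Prog}_j\le26BN_j$. Since $\mathrm{Prog}_j$ is subadditive, the number of blocks is at least
$$\frac n{64\cdot26B}-1\ge x .$$
It remains to show that every $j$-block $I'$ has $\Phi(I')\ge\varphi_j$. We use downward induction on $j$.

If the first alternative in (2) holds, the claim is immediate. So suppose $\mathrm{Probe}_j(I')\ge Bn/64$. Different probed pairs account for disjoint sets of duels.

If $j=D-1$, each of these duels involves a dirty arm of level $j$. As $N_{D-1}=xN_D$,
$$\mathrm{Dirt}_j(I')\ge p_jBn/64=nN_D/64\ge BN_{D-1},$$
and the claim follows.

If $j<D-1$, an arm $u\in C_{j+1}$ that belongs to $k$ probed pairs is selected at least $kp_j$ times. Also $kp_j\le Bp_j=N_{j+1}$. Therefore
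$$\mathrm{Prog}_{j+1}(I')\ge p_jBn/64=nN_{j+1}/64 .$$
The inductive hypothesis gives $\Phi(I')\ge x\varphi_{j+1}=\varphi_j$. $\square$

**Proof of Theorem 5.1.** First let $K\ge32000DB$. We claim that
$$R\ge\frac{\sqrt{Txy_0\sqrt B}}{46D}.\tag{5}$$
If $R>T/(16\sqrt{2N_0})$, this follows from the definition of $N_0$.

Otherwise, Lemma B.1 applies to every arm of $C_0$, since each ties with all arms. So $\mathbb E\,\mathrm{Prog}_0([T])\ge nN_0/2$. As $\mathrm{Prog}_0([T])\le nN_0$, it is at least $nN_0/4$ with probability at least $1/3$. By Lemmas B.2 and B.3, $\Phi([T])\ge x\varphi_0$ with probability at least $1/3-1/12=1/4$.

Each judge $u_{j,b}$ is a winner, and with respect to it every arm of $V_{j,b}$ has gap $\Delta_j$. Summing the regrets over all $DB$ choices of $(j,b)$ gives
$$DB\cdot R\ge\tfrac12\,\mathbb E\,\Phi([T])\ge x\varphi_0/8 .$$
Hence $R\ge xy_0\sqrt{BN_0}/(8\sqrt{32}\,D)$, which implies (5).

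Now $xy_0=x^{2-2^{-D}}$ and $K/(32000DB)\le x\le K$. So (5) yields
$$R=\Omega\left(\frac{K^{1-2^{-D-1}}\sqrt T}{D^2B^{3/4}}\right).\tag{6}$$

If instead $K<32000DB$, the expression in (6) is $O(K^{1/4}\sqrt T)$, so (6) follows from the last claim of Lemma B.1.

In both cases, $B=O(W+\log T)$ and $R=\Omega(\sqrt{KT})$. Averaging this bound with (6), and choosing a totally ordered instance with regret at least $R/2$, proves the theorem. $\square$
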